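# Optimal No-Regret Learning When Both Supply and Demand Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who observes exact demand can learn the best price with $O(\log\log T)$ regret, however many buyers there are, because revenue is one-sided Lipschitz. We ask what happens when the goods must also be bought from a second unknown population. We show that the minimax regret becomes $\Theta(\sqrt{\log T}/\log\log T)$, and that it is $\Theta(\sqrt{\log T/\log\log T})$ for deterministic algorithms. We also determine the optimal regret for every finite number $n$ of traders per side. The best previous bound, normalized by market size, was $O(\log\log T+n)$. We replace the term $n$ by $\sqrt{\log n}/\log\log n$, which is optimal for $n\le T$.

## 1. Introduction

Dütting et al. (2023) showed that any one-sided Lipschitz function on $[0,1]$ can be maximized from noise-free feedback with $O(\log\log T)$ regret, however complicated it is. Per buyer, selling a digital good to a large population is therefore no harder than selling to one person.

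Most goods are not free to copy. Consider a broker who offers a price $q$ to a population of sellers and a price $p$ to a population of buyers. With supply curve $S$ and demand curve $D$, the profit is
$$(p-q)\min\{D(p),S(q)\}.$$
The best profit available at a given spread $p-q$ is a one-sided Lipschitz function of the spread. So a broker who was told where to place each spread could achieve $O(\log\log T)$ regret. The same regret is achievable, without advice, against one buyer and one seller (Cosson et al., 2026). Is the size of the market irrelevant here too?

We show that it is not, and we determine its exact effect. Volumes are measured as fractions of the population, and $n=\infty$ stands for arbitrary curves.

**Theorem 1.1** (Restatement of Corollary 3.4 and Theorem 5.1). *Consider markets with $n$ traders per side over $T\ge16$ rounds, and let $M=\max\{16,\min\{n,T\}\}$. The minimax regrets of randomized and deterministic algorithms are, respectively,*
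$$\Theta\left(\log\log T+\frac{\sqrt{\log M}}{\log\log M}\right)\qquad\text{and}\qquad\Theta\left(\log\log T+\sqrt{\frac{\log M}{\log\log M}}\right).$$
*The upper bounds use only the traded volume as feedback and always keep $p\ge q$. The lower bounds hold even if every trader's response is observed.*

The price pairs that balance supply and demand form a curve, which we call the *ridge*. Profit can be constant along the ridge. A learner must then keep searching it at finer scales for a hidden spike, and each query pays for its distance from the ridge. However, the ridge is monotone, so the *squares* of its bends have a bounded sum over all scales. A ridge that bends at each of $\log T$ scales can bend by only about $1/\sqrt{\log T}$ at a typical one.

Our algorithm follows the ridge by linear extrapolation and visits only one scale in every $\Theta(\log\log T)$. Randomness is used once, to hide which scales these are.

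**Organization.** Section 2 sets up the problem and Section 3 proves the lower bounds. Section 4 develops three ingredients of the algorithm, and Section 5 assembles them. Appendix A proves the three technical theorems of Section 5.

### 1.1. Applications

**Example 1: Running a two-sided platform.** There are $n$ unit-demand buyers and $n$ unit-supply sellers, with fixed unknown values and costs in $[0,1]$. The platform posts one price to each side and matches as many willing traders as it can. Its regret in total profit is $n$ times the quantity in Theorem 1.1.

**Example 2: Linear contracts for complementary work.** A product needs one component from each of two agents, whose costs are convex with marginal costs in $[0,1]$. Agent $i$ receives a share $x_i$ of the revenue from completed units. She is willing to work up to the quantity $g_i(x_i)$ at which her marginal cost passes $x_i$. In the equilibrium with the largest output, the principal earns $(1-x_1-x_2)\min\{g_1(x_1),g_2(x_2)\}$. This is the broker's objective with $x_1=1-p$ and $x_2=q$.

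### 1.2. Related Work

Kleinberg & Leighton (2003) proved the $\Theta(\log\log T)$ bound for one buyer, and Dütting et al. (2023) extended it to all one-sided Lipschitz functions. We use the asymmetric search of the former, and the latter's idea of charging regret to discarded intervals.

The closest result for our problem is due to Feng et al. (2026). They study profit maximization with $n$ traders per side, individual feedback and $d$-dimensional contexts. Their regret in total profit is $O(nd\log\log T+n^2d\log d)$. For constant $d$ this is $O(\log\log T+n)$ in our normalization. We do not treat contexts. When a fresh buyer and seller are drawn in each round, the feedback is noisy and the regret is $\tilde\Theta(T^{2/3})$ (Castiglioni et al., 2026).

The square root has a precedent in online regression. Building on Kimber & Long (1995), Long (2000) showed that predicting a Lipschitz function at $T$ adversarial points costs total absolute error $\Theta(\sqrt{\log T})$. Our ridges adapt his construction, which adds small tents subject to a cap on the slope (see also Geneson, 2021). Our learner chooses its own points, so we must also force it to choose difficult ones. It also faces discontinuous curves, where an arbitrarily small error can have constant cost. Lemma 4.2 is an elementary relative of the square-function estimates of Dorronsoro (1985) and Jones (1990). The shifted grids of Section 3 are the standard "one-third trick" of harmonic analysis.

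## 2. Preliminaries

Logarithms are base two.

**Definition 2.1.** A *market* is a pair of nondecreasing, right-continuous functions $g_1,g_2:[0,1]\to[0,1]$ with $g_i(1)=1$. It has *size* $n$ if all their values are multiples of $1/n$. Size $\infty$ imposes no restriction. A query $x\in[0,1]^2$ has *volume* and *profit*
$$V(x)=\min\{g_1(x_1),g_2(x_2)\},\qquad F(x)=(1-x_1-x_2)V(x).$$

We call $x_i$ the price of side $i$. An algorithm knows $n$ and $T$ and makes one query per round. It observes $V(x)$ under *volume feedback*, and both $g_i(x_i)$ under *full feedback*. Its regret is $\mathbb E\sum_{t\le T}(\mathrm{OPT}-F(x^{(t)}))$, where $\mathrm{OPT}=\max F$.

For a *level* $v\in[0,1]$, define
$$a_i(v)=\min\{y:g_i(y)\ge v\},\qquad A(v)=a_1(v)+a_2(v),\qquad \phi(v)=v(1-A(v)).$$
A query *succeeds* at level $v$ if $V(x)\ge v$, or equivalently if $x_i\ge a_i(v)$ for both $i$. Otherwise it *fails*. Its *drop* is $(v-V(x))^+$.

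The function $\phi$ is upper semicontinuous with maximum $\mathrm{OPT}$. Fix a maximizer $v^*$ and put $\operatorname{gap}(v)=\mathrm{OPT}-\phi(v)$. For $u\le v$ we have $\phi(v)-\phi(u)=(v-u)(1-A(u))-v(A(v)-A(u))$, and so
$$\operatorname{gap}(u)+v\,(A(v)-A(u))\le\operatorname{gap}(v)+(v-u).\tag{1}$$
If $x_1+x_2\le1$, then $F(x)\ge v(1-x_1-x_2)-(v-V(x))^+$, and so
$$\mathrm{OPT}-F(x)\le\operatorname{gap}(v)+\sum_i v\,(x_i-a_i(v))^++(v-V(x))^+.\tag{2}$$
We call the middle terms *overpayments*.

## 3. An $\Omega(\sqrt{\log T}/\log\log T)$ Lower Bound

**Theorem 3.1.** *On markets of size $\infty$ with full feedback, every algorithm has worst-case regret $\Omega(\sqrt{\log T}/\log\log T)$. Every deterministic algorithm has worst-case regret $\Omega(\sqrt{\log T/\log\log T})$.*

Assume $T\ge64$, and fix an algorithm whose regret on every market is at most an integer $R\ge2$.

A *ridge* is a continuous piecewise linear function $\gamma$ on $[0,4]$ with $\gamma(0)=0$ and slopes in $[1/4,3/4]$. Put $\gamma_1(z)=\gamma(z)$ and $\gamma_2(z)=z-\gamma(z)$. Let $Q(z)=1/(4(1-z))$ for $z\le3/4$, and $Q(z)=1$ afterwards. The market of $\gamma$ is $g_i=Q\circ\gamma_i^{-1}$.

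For a query $x$, write $z=x_1+x_2$ and $e=|x_1-\gamma(z)|$. The feedback is determined by the two *witnesses* $y_i=\gamma_i^{-1}(x_i)$. They lie on opposite sides of $z$, at distances between $4e/3$ and $4e$. We write $z_t,e_t$ for the values in round $t$.

**Lemma 3.2.** *On the market of any ridge:*

*(i) $\mathbb E\sum_t e_t\le3R$.*

*(ii) If $32R/\delta$ is an integer at most $T$, then each open interval of length $\delta$ in $[0,1/2]$ contains a witness from the first $32R/\delta$ rounds with probability at least $1/2$.*

*Proof.* Let $y=\min\{y_1,y_2\}$. If $z<1$, then
$$F(x)\le\frac{1-z}{4(1-y)}\le\frac14-\frac{z-y}4\le\frac14-\frac e3.$$
If $z\ge1$, the same bound holds because $F(x)\le0$ and $e\le3/4$. Since $F(0,0)=1/4$, this proves (i).

For (ii), add to $Q$ a tent on the interval with slopes $\pm1/4$. The result is still nondecreasing, and the optimum rises by at least $\delta/16$. Feedback and profit are unchanged until a witness enters the interval. If this has not happened after $32R/\delta$ rounds, the regret on the new market is at least $2R$. This event therefore has probability at most $1/2$. ∎

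We draw a random ridge, independently of the algorithm's coins, and keep sets of *marked* points $\{0\}=P_0\subseteq P_1\subseteq\cdots$. Let $r_t$ be the distance from $z_t$ to $P_{t-1}$, and let $N_t=[z_t-r_t,z_t+r_t]\subseteq[0,4]$. Round $t$ marks its two witnesses, and may also mark $z_t$ and $z_t\pm r_t$.

**Lemma 3.3.** *Suppose some rounds are declared live, and there are a number $\sigma\in(0,1]$ and a random set $Z$ such that:*

*(A) $\mathbb E\sum_te_t\ge(\sigma/128)\,\mathbb E\sum_{t\text{ live}}r_t$;*

*(B) $|Z\cap N_t|\ge r_t/16$ whenever $t$ is not live and $r_t>T^{-2}$;*

*(C) $\mathbb E|Z|\le2^{-11}$.*

*Then $R\log R=\Omega(\sigma\log T)$.*

*Proof.* Consider a window of rounds $(s,s']$ with $s\ge1$ and $s'=3072Rs\le T$. Let $W$ be the union, over the window, of the intervals $N_t$ extended by $4e_t$ at both ends. Each extended interval contains the points marked in its round and some point marked earlier. Hence $W\cup P_s$ contains $P_{s'}$ and has at most $|P_s|\le6s$ components.

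Cut $[0,1/2]$ into open intervals of length $\delta=1/(96s)$. The set $W\cup P_s$ meets at most $|W|/\delta+12s$ of them. By Lemma 3.2(ii), it meets at least $1/(4\delta)$ in expectation. Thus $\mathbb E|W|\ge1/8$.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. So the intervals in (B) cover length at most $64|Z|$. With sums restricted to the window,
$$|W|\le64|Z|+\frac2T+2\sum_{t\text{ live}}r_t+8\sum_te_t.$$
The last two terms therefore have total expectation at least $1/16$. There are $\lfloor\log T/\log(3072R)\rfloor$ disjoint windows. By (A) and Lemma 3.2(i), these terms sum over all windows to $O(R/\sigma)$ in expectation. ∎

*Proof of Theorem 3.1.* A *tent* on an interval vanishes outside it and has slopes $\sigma$ and $-\sigma$ on its two halves. We always take $1/(8\sigma)$ to be an integer.

**Deterministic algorithms.** We build the ridge while simulating the algorithm, starting from $\gamma(z)=z/2$ and marking all five points in each round. All breakpoints are marked, so $\gamma$ is linear on $N_t$ when query $t$ arrives. If $r_t>0$ and the slope there is neither $1/4$ nor $3/4$, declare the round live and add a tent on $N_t$ with a uniformly random sign. Then answer the query. Later tents vanish at marked points, so all answers and errors agree with the final ridge.

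A live round has conditional expected error at least $\sigma r_t$, which gives (A). Let $Z$ be the set where the final slope is $1/4$ or $3/4$. Such slopes never change, which gives (B). Each tent increases $\int(\gamma'-1/2)^2$ by $2\sigma^2r_t$, so
$$\mathbb E|Z|\le32\sigma^2\,\mathbb E\sum_{t\text{ live}}r_t\le96\sigma R.$$
Thus (C) holds with $\sigma=\Theta(1/R)$, and $R^2\log R=\Omega(\log T)$.

**Randomized algorithms.** Let $H=\lceil\log_{16}T^2\rceil$. For $b\in\{0,1/3\}$, the *blocks* of family $b$ are the intervals $b+16^{-j}[l,l+1]$ contained in $[0,4]$, where $0\le j\le H$ and $l\in\mathbb Z$. Give every block an independent uniform sign.

Process each family from long blocks to short ones. The tents already placed on longer blocks of that family have a constant total slope on the current block. If this slope is $\pm1/8$, the block is *frozen*. Otherwise it receives its signed tent. Let $\gamma(z)$ be $z/2$ plus all the tents of both families. This is a ridge.

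Let $Z$ be the union of the frozen blocks. At almost every point, each family's slope is a stopped random walk with at most $H+1$ steps of size $\sigma$. By Chebyshev's inequality, it reaches $\pm1/8$ with probability at most $64\sigma^2(H+1)$. So (C) holds with $\sigma=\Theta(1/\sqrt{\log T})$.

Mark only the witnesses. When $r_t>T^{-2}$, let $\lambda$ be the largest block length below $r_t$, so that $\lambda\ge r_t/16$. The two grids of spacing $\lambda$ are offset by $\lambda/3$. Hence $z_t$ lies in a block $B_t$ of length $\lambda$, at distance at least $\lambda/6$ from its ends; prefer family $0$ if both qualify. This block lies in the interior of $N_t$. Declare the round live if $B_t$ is not frozen. This gives (B).

Fix the algorithm's coins and a round $t$. If the round is live, flip the sign of $B_t$. The ridge changes only inside $B_t$, which contains no earlier witness. So the earlier feedback, the query, the block $B_t$ and its liveness are unchanged, and the flip is a measure-preserving involution.

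The tent of $B_t$ has magnitude at least $\sigma\lambda/6$ at $z_t$. Shorter blocks of the same family contribute at most $\sigma\lambda/30$ there, both before and after the flip. Thus $\gamma(z_t)$ moves by at least $\sigma\lambda/4$, and the two errors average at least $\sigma r_t/128$. This gives (A), so $R\log R=\Omega(\sqrt{\log T})$. ∎

**Corollary 3.4.** *The lower bounds of Theorem 1.1 hold.*

*Proof.* Rounding both curves down to multiples of $1/n$ changes every profit by at most $1/n$. So an algorithm with regret $R$ for size $n$ gives one with regret $R+2$ for size $\infty$ over $\min\{n,T\}$ rounds, and Theorem 3.1 applies. If the traders are numbered in order of their types, full feedback determines every individual response.

Next, give all sellers cost zero and all buyers a common value. Profit is then at most the revenue from posting the buyers' price to a single buyer, and the optima agree. For a uniformly random value, every randomized pricing algorithm has regret $\Omega(\log\log T)$ (Kleinberg & Leighton, 2003). ∎

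## 4. Algorithmic Warmup

By increasing $M$ if necessary, assume it exceeds a large absolute constant. Let $L$ be the least power of $256$ with $L\ge\log M$, and put
$$\rho=L^{1/8}=2^m,\qquad\alpha=1/30.$$
Fix an offset $\omega\in\{0,\dots,m-1\}$. To *locate* a level $v$ is to record, for each side, a *bracket* $[\ell_i(v),h_i(v)]$ containing $a_i(v)$.

### 4.1. Finding the Scale of the Optimum

**Lemma 4.1.** *There is a procedure with regret $O(\rho)$ whose queries satisfy $x_1+x_2\le1$. If it stops, it returns $\delta_0=2^{-j_0}\le\mathrm{OPT}/20$ with $j_0\equiv\omega\pmod m$. It also locates, with brackets of width at most $\delta_0$, a set of multiples of $\delta_0$ in $(0,1)$ that includes all those with gap at most $\delta_0$.*

*Proof.* For $j=1,2,\dots$, put $\epsilon=2^{-j}$ and query the $2^j$ points of the $\epsilon$-grid with $x_1+x_2=1-\epsilon$. Stop after a sweep if $j\equiv\omega$ and some profit so far is at least $20\epsilon$.

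If $1-A(v)\ge2\epsilon$, some query of the sweep succeeds at $v$. Taking $v=v^*$, a profit of at least $\mathrm{OPT}/4$ appears before $\epsilon$ falls below $\mathrm{OPT}/4$. So there are $O(\rho/\mathrm{OPT})$ queries, each with regret at most $\mathrm{OPT}$. If $\mathrm{OPT}=0$, the regret is zero.

If some query of the last sweep succeeds at $v$, the least successful $i$th coordinate is $a_i(v)$ rounded up to the grid. This locates $v$. Finally, $\operatorname{gap}(v)\le\delta_0$ implies $1-A(v)\ge\phi(v)\ge19\delta_0$. ∎

### 4.2. Extrapolating a Monotone Function

Let $a:[0,1]\to[0,1]$ be nondecreasing. For a dyadic interval $I=[u,v]$, put
$$\theta_I=\frac{a(v)-a(u)}{v-u},\qquad\psi_I=\theta_I^{\alpha/2}.$$
The small exponent lets us control relative changes of slope even where the slope is tiny. Define
$$\mathcal E_j(a)=2^{-j}\sum(\psi_J-\psi_{J'})^2,$$
where the sum is over adjacent dyadic intervals $J',J$ of length $2^{-j}$.

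Call a pair $J\subset I$ of dyadic intervals *uneven* if $|J|\ge|I|/(2L)$ and the larger of their slopes is at least $L^{-3}/2$ and at least twice the smaller.

**Lemma 4.2.** *(i) $\sum_j\mathcal E_j(a)=O(1)$. (ii) The sum of $|J|$ over all uneven pairs $J\subset I$ is $O(\rho)$.*

*Proof.* For $t\ge0$ and $y=t^{\alpha/2}$, Bernoulli's inequality gives $2\alpha(t-1)\ge y^4-1$. Hence
$$(y-1)^2\le(y^2-1)^2\le2(1-t^\alpha)+2\alpha(t-1).$$
Put $t=\theta_J/\theta_I$, multiply by $|J|\theta_I^\alpha$, and sum over the intervals $J$ that lie $q$ generations below $I$. The linear terms cancel, leaving
$$\sum_J|J|(\psi_J-\psi_I)^2\le2\Big(|I|\theta_I^\alpha-\sum_J|J|\theta_J^\alpha\Big).$$
This also holds when $\theta_I=0$. By Jensen's inequality, the sum of $|I|\theta_I^\alpha$ over one generation lies in $[0,1]$. Telescoping over all $I$ gives
$$\sum_I\sum_J|J|(\psi_J-\psi_I)^2\le2q.\tag{3}$$
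An uneven pair has $(\psi_J-\psi_I)^2=\Omega(L^{-1/10})$. Summing (3) over $q\le\log(2L)$ bounds the quantity in (ii) by $O(L^{1/10}\log^2L)=O(\rho)$.

For (i), let $d_U=|\psi_U-\psi_{\operatorname{parent}(U)}|$. Join adjacent $J',J$ through their lowest common ancestor. Then $|\psi_J-\psi_{J'}|\le\sum d_U$, summed over the other intervals $U$ on this path. Each such $U$ has the common endpoint of $J'$ and $J$ as an endpoint, and there are at most two of each length. By Cauchy–Schwarz,
$$|J|(\psi_J-\psi_{J'})^2\le7\sum_U\sqrt{|J||U|}\,d_U^2.$$
A fixed $U$ appears at most twice for each length $|J|\le|U|$. The total is therefore $O(\sum_U|U|d_U^2)$, which is $O(1)$ by (3) with $q=1$. ∎

We write $\mathcal E_j=\mathcal E_j(a_1)+\mathcal E_j(a_2)$.

### 4.3. Finishing with Few Levels

**Lemma 4.3.** *Let $\epsilon\le\min\{n^{-2},1/2\}$. Suppose we know at most $n$ levels, including $v^*$, each with gap at most $6\epsilon$. Suppose that for each we know prices $h_i(v)\in[a_i(v),a_i(v)+\epsilon]$ with $h_1(v)+h_2(v)\le1$. Then the remaining rounds can be played with $O(\log\log T)$ regret.*

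*Proof.* Put $\epsilon'=\epsilon^{3/2}$ and visit the levels in increasing order. For each side, let the *floor* be its new price at the preceding level, or zero at the first level. Keeping the other side at a successful price, lower $h_i(v)$ in steps of $\epsilon'$, truncating the last step at the floor. Stop when a query fails or the price is at most the floor. The lowest successful price is now within $\epsilon'$ of $a_i(v)$.

There are $O(n\epsilon/\epsilon')$ queries. By (2), each costs at most $8\epsilon$ plus its drop. Each side fails at most once per level, with drop at most the distance to the preceding level. So the phase costs $O(n\sqrt\epsilon+1)=O(1)$.

Keep the levels whose value $v(1-h_1(v)-h_2(v))$ is within $2\epsilon'$ of the best. The hypotheses now hold with $\epsilon'$. After $O(\log\log T)$ phases we have $\epsilon\le1/T$, and we post the prices of any remaining level. ∎

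## 5. A Tracking Algorithm

**Theorem 5.1.** *The upper bounds of Theorem 1.1 are attained with volume feedback, using only queries with $x_1+x_2\le1$.*

The algorithm has a parameter $\beta\in[L^{-1/2},L^{-1/4}]$ and works in passes. Pass $k$ uses levels spaced $\delta_k=\delta_0\rho^{-k}=2^{-j_k}$ apart. Within pass $k\ge1$ we abbreviate
$$\delta=\delta_k,\qquad\Delta=\rho\delta,\qquad\tau=\delta/L,\qquad\eta=\delta/L^5.$$
A bracket is *tight* if its width is at most $\eta$, and *loose* otherwise.

**Algorithm 1.**

1. Pass $0$ is the procedure of Lemma 4.1.
2. After pass $k$, compute $\hat\phi(v)=v(1-h_1(v)-h_2(v))$ for the levels located in that pass. Those within $3\delta_k$ of the largest value *survive*.
3. If $\delta_k>M^{-2}$, run the next pass and return to step 2. Its *candidates* are the levels $v=\pi+j\delta$, where $\pi$ is a survivor and $0\le j<\rho$. The *caps* of $v$ are $c_i=h_i(\pi)+4\Delta/\pi$, using the brackets of the preceding pass. Visit the candidates in increasing order. For each, run TRACK, and run RESET if TRACK aborts.
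4. If $M\ge T$, post $(h_1(v),h_2(v))$ for a survivor $v$ in all remaining rounds. Otherwise, round the survivors up to multiples of $1/n$ and apply Lemma 4.3.

TRACK extrapolates from the two preceding levels. Where $a_i$ is almost constant, it saves on failures by holding a slightly generous price.

**TRACK($v$).**

1. Abort unless $v-\delta$ and $v-2\delta$ were located in this pass. Put $w_i=h_i(v-\delta)-h_i(v-2\delta)$. For each side:
   - (a) If its bracket at $v-\delta$ is loose, it *holds* the price $h_i(v-\delta)$.
   - (b) If both its brackets are tight and $w_i<\delta/L^3$, it *holds* the price $\ell_i(v-\delta)+\tau$.
   - (c) If both are tight and $w_i\ge\delta/L^3$, it *moves*, with $\hat x_i=h_i(v-\delta)+w_i$, $s_i=\beta w_i$ and $\kappa_i=\lceil(\delta/w_i)^\alpha\rceil$.
   - (d) Otherwise, abort.
2. *Ascent.* For $j=0,1,\dots$, query with moving sides at $\hat x_i+2^j\kappa_is_i$ and holding sides at their held prices, until a query succeeds.
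3. *Descent.* Each moving side lowers its price by $\kappa_i$ steps of size $s_i$, then $\kappa_i$ steps of size $2s_i$, then of size $4s_i$, and so on, until it fails. It then bisects its last step until its bracket is tight. While one side is tested, the other stays at its lowest successful price. Two unfinished sides alternate queries.
4. A holding side records the bracket from $\ell_i(v-\delta)$ to its held price.

TRACK also aborts, recording nothing, rather than make more than $\rho$ queries or use a price outside $[h_i(v-\delta),c_i]$.

RESET makes no prediction. It responds to a large drop by searching more finely, so that the same drop is rarely paid again.

**RESET($v$).** Query $(c_1,c_2)$. If this fails, discard $v$. Otherwise do the following for each side, with the other side at its cap.

1. Let $\ell$ be the largest lower endpoint recorded for this side, in any pass, at a level at most $v$. Let $v'$ be the last level located in this pass. Query $y=\max\{\ell+\eta,h_i(v')\}$. If there is no such level, take $v'=h_i(v')=0$.
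2. On success, record $[\ell,y]$.
3. On failure with drop $D$, walk from $c_i$ down to $y$ in $\lceil D/\Delta\rceil$ equal steps, stopping at the first failure. Bisect the last step to width at most $\eta/\lceil D/\Delta\rceil$, and record the result.

By induction, all brackets of the pass have width at most $\tau$. Moreover, RESET records a loose bracket only if the bracket at $v'$ is loose and has the same upper endpoint.

**Lemma 5.2.** *(i) The largest multiple $v_k^*$ of $\delta_k$ strictly below $v^*$ survives pass $k$. Every survivor has gap at most $6\delta_k$ and $h_1+h_2<1$.*

*(ii) Every query made for a candidate has $x_1+x_2<1$ and regret at most $18\Delta$ plus its drop.*

*(iii) A candidate with $\operatorname{gap}(v)\le\delta$ satisfies $a_i(v)\le c_i-3\Delta/\pi$ and is located.*

*Proof.* We induct on passes. Every price used for $v$ is at most $c_i+\delta$. So
$$\pi(1-x_1-x_2)\ge\phi(\pi)-12\Delta\ge\mathrm{OPT}-18\Delta>0,$$
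which gives (ii) because $v\ge\pi$. For (iii), inequality (1) with $u=\pi$ gives $a_i(v)\le a_i(\pi)+\Delta/\pi$. In particular, RESET cannot discard $v$.

By (1), $\operatorname{gap}(v_k^*)\le\delta_k$. Thus $v_k^*$ is located, by Lemma 4.1 if $k=0$, and by (iii) and the survival of $v_{k-1}^*$ otherwise. Now (i) follows from $\phi-2\delta_k\le\hat\phi\le\phi$. ∎

Let $K=O(L/m)$ be the index of the last pass. A candidate has *weight* $\delta$, and is counted separately in each pass. For a moving side, put $J=[v-\delta,v]$, $J'=[v-2\delta,v-\delta]$ and $r_i=|\theta_J/\theta_{J'}-1|$, using the slopes of $a_i$. Call a candidate *smooth* if it satisfies the following, and *rough* otherwise.

- **(S1)** $v\ge L^{-3}$ and $\operatorname{gap}(v)\le\delta$.
- **(S2)** The levels $v-\delta$ and $v-2\delta$ were located in this pass.
- **(S3)** Each side either moves or holds a price of at least $a_i(v)$.
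- **(S4)** Each moving side has $r_i\le1/100$.

The analysis rests on three theorems, proved in Appendix A.

**Theorem 5.3.** *The regret on smooth candidates is $O\big(K\beta+\beta^{-1}\sum_{k=1}^K\mathcal E_{j_k}+\rho^2\big)$.*

**Theorem 5.4.** *The rough candidates have total weight $O(\rho)$.*

**Theorem 5.5.** *If the rough candidates have total weight $W$, the regret on them is $O(\rho^2(W+1))$.*

*Proof of Theorem 5.1.* If $M\ge T$, step 4 costs $O(1)$ by (2) and Lemma 5.2. Otherwise $n\le M$. Rounding a survivor up to a multiple of $1/n$ preserves $a_1,a_2$ and does not increase its gap. The level $v^*$ is such a multiple, and $v_K^*$ rounds to it. So Lemma 4.3 applies with $\epsilon=\delta_K$. The total regret is therefore
$$O\Big(\log\log T+\frac{L\beta}m+\frac1\beta\sum_{j\equiv\omega\ (\mathrm{mod}\ m)}\mathcal E_j+L^{3/8}\Big).$$

For a deterministic algorithm, take $\omega=0$ and $\beta=\sqrt{m/L}$. The sum is $O(1)$ by Lemma 4.2, so the regret is $O(\log\log T+\sqrt{L/m})$.

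For a randomized algorithm, take $\omega$ uniform and $\beta=L^{-1/2}$. The sum has expectation $O(1/m)$, so the regret is $O(\log\log T+\sqrt L/m)$.

Since $L=\Theta(\log M)$ and $m=\Theta(\log\log M)$, these are the claimed bounds. ∎

## A. Missing Proofs from Section 5

The *cell* of a level $v$ in pass $k$ is $(v,v+\delta_k]$. It *dies* if $v$ is a candidate that does not survive. In pass $0$ we regard all multiples of $\delta_0$ in $[0,1)$ as candidates. For accounting purposes, the cells of all candidates in pass $K$ also die. The dead cells then partition $(0,1]$.

**Lemma A.1.** *The sum of $\min\{\operatorname{gap}(v),\delta\}$ over the candidates of passes $1,\dots,K$ is $O(\rho)$.*

*Proof.* Terms with $\operatorname{gap}(v)\le\delta/L$ total at most $K/L=O(1)$. A fixed level $v$ is a candidate in consecutive passes, and in the last of them its cell $C$ dies. That pass contributes at most $|C|$.

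If $v$ survived an earlier pass, then $\operatorname{gap}(v)\le6\rho|C|$. Since $L=\rho^8$, only $O(1)$ earlier passes have $\delta/L<\operatorname{gap}(v)\le6\delta$. So the remaining terms for $v$ total $O(\rho|C|)$, and the dead cells are disjoint. ∎

For a moving side, tightness gives $|w_i-\delta\theta_{J'}|\le\eta\le w_i/L^2$. In particular $\theta_{J'}\ge L^{-3}(1-L^{-2})$. We also have
$$(\psi_J-\psi_{J'})^2=\Omega\big(\theta_{J'}^\alpha\min\{r_i,1\}^2\big).\tag{4}$$

### Proof of Theorem 5.3

Fix a smooth candidate. For each moving side, $\theta_J$ is within a factor two of $w_i/\delta$, and
$$|\hat x_i-a_i(v)|\le\delta|\theta_J-\theta_{J'}|+2\eta\le e_i:=2(r_i+L^{-2})w_i.$$
Put $\Lambda_i=e_i/(\kappa_is_i)$, and let $\Lambda$ be the maximum of $1$ and the $\Lambda_i$. By (S4), $e_i\le w_i/40$ and $\Lambda\beta\le1/40$.

Inequality (1) with $u=v-2\delta$ gives $vw_i\le4\delta$. If $w_i\ge\delta$ then $\kappa_i=1$, and otherwise $\kappa_i\le2(\delta/w_i)^\alpha$. In both cases,
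$$\kappa_i^2vw_i\le4\delta,\qquad\kappa_i\le2L^{1/10}.\tag{5}$$

**TRACK does not abort.** By (S3), the ascent succeeds at the latest when $2^j\ge\Lambda$. So a moving price never exceeds $a_i(v)+3\Lambda\kappa_is_i\le a_i(v)+4\delta/v$. A held price is at most $a_i(v)+\tau$. Both are below the cap, by Lemma 5.2(iii).

The descent fails within $O(\kappa_i\log(2\Lambda))$ steps, on a step of size at most $6\Lambda s_i$. Every moving price is therefore at least $\hat x_i-e_i-6\Lambda s_i\ge h_i(v-\delta)$. Bisection takes $O(\log L)$ queries, since $w_i/\eta\le4L^8$. Altogether there are $O(L^{1/10}\log L)\le\rho$ queries.

We now bound the three kinds of terms in (2).

**Gaps.** These contribute at most $\rho\operatorname{gap}(v)$ per candidate, and $O(\rho^2)$ overall by Lemma A.1.

**Overpayments.** A holding or finished side overpays by at most $\tau$ per query. Over all candidates this gives $O(\rho K/L)=O(\rho)$.

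A moving side takes part in $O(\kappa_i\log(2\Lambda))$ queries before it starts bisecting, including the other side's turns. In each, it overpays by at most $3\Lambda v\kappa_is_i$. During bisection its overpayments are bounded by a geometric sequence starting at $6\Lambda vs_i$, with each term used at most twice. By (5), its total is $O(\beta\delta\Lambda^2)$.

**Drops.** A failed query has drop $D=v-g_i(x_i)\le\delta$ for some moving side $i$. Write $o=a_i(v)-x_i>0$. Drops with $D\le\delta/L$ contribute $O(\rho)$ overall, so assume $D>\delta/L$.

Suppose first that $D>4o/\theta_J$. Choose a power of two $D'\in[D/2,D)$. The interval $U=[v-D',v]$ is dyadic, and $a_i(v-D')>x_i$. So $\theta_U\le2o/D<\theta_J/2$, and $U\subset J$ is an uneven pair with $D\le2|U|$. The interval $J$ determines the candidate and the pass, so each pair is charged at most $\rho$ times. By Lemma 4.2(ii), these drops total $O(\rho^2)$.

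Every other drop is at most $8o\delta/w_i$. During the ascent, side $i$ falls short only if $\Lambda_i>1$. It then does so at most $\log(2\Lambda_i)$ times, each with $o\le e_i$. During the descent and bisection, its values of $o$ sum to $O(\Lambda s_i)$. These drops therefore cost $O(\beta\delta(\kappa_i\Lambda_i^2+\Lambda))$.

**Summing up.** Apart from $O(\rho^2)$ overall, each smooth candidate costs $O(\beta\delta(1+\sum_i\kappa_i\Lambda_i^2))$. Since $1/\kappa_i\le2\theta_{J'}^\alpha$, estimate (4) gives
$$\beta\delta\kappa_i\Lambda_i^2=\frac{4\delta(r_i+L^{-2})^2}{\beta\kappa_i}=O\Big(\frac\delta\beta(\psi_J-\psi_{J'})^2+\beta\delta\Big).$$
Pass $k$ has at most $1/\delta$ candidates, so it contributes $O(\beta+\mathcal E_{j_k}/\beta)$. ∎

### Proof of Theorem 5.4

We classify rough candidates by the first condition they violate.

**(S1).** The weight is at most $KL^{-3}+O(\rho)$, by Lemma A.1.

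**(S2).** If $v-\delta$ was not located, then $v$ is the top endpoint of a dead cell $C$ with $|C|\ge\delta$. Over all passes, the weights charged to $C$ sum to at most $2|C|$. These candidates thus have weight at most $2$. Every other candidate violating (S2) immediately follows one of them.

**(S4).** By (4), each violation contributes $\Omega(\delta L^{-1/10})$ to $\sum_j\mathcal E_j$. By Lemma 4.2(i), the weight is $O(L^{1/10})=O(\rho)$.

**(S3).** Fix a side and a pass. A *stall* starts at a candidate $v_0$ where rule (b) applies to this side, with price $y^\circ=\ell_i(v_0-\delta)+\tau$. It ends at the first level $v_1\ge v_0$ that receives a tight bracket on this side, if there is one. Call the stall *broken* if it ends and $a_i(v_1)\ge y^\circ-\eta$.

Only rule (b) can create a loose bracket without a loose predecessor, and subsequent loose brackets keep the same upper endpoint. So every loose bracket belongs to a stall and has upper endpoint $y^\circ$. There are two ways to violate (S3).

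- The held price is below $a_i(v)$. Then TRACK aborts. By Lemma 5.2(iii), RESET locates $v$, and the bracket must be tight. A broken stall ends at $v$.
- Rule (d) applies, so the bracket at $v-2\delta$ is loose and the one at $v-\delta$ is tight. The latter came from RESET and has upper endpoint at least $y^\circ$. A broken stall ends at $v-\delta$.

It remains to count broken stalls. Each has
$$a_i(v_1)-a_i(v_0-\delta)\ge\tau-2\eta\ge\tau/2,$$
while $J'=[v_0-2\delta,v_0-\delta]$ has slope at most $2L^{-3}$.

The intervals $[v_0-\delta,v_1)$ of different stalls are disjoint. At most $1/(L\delta)$ of them contain a multiple of $L\delta$, and these contribute weight $O(K/L)$ over all passes.

For any other broken stall, $[v_0-2\delta,v_1]$ lies in a dyadic interval $I$ of length $\min\{L\delta,1\}$. Then $\theta_I\ge L^{-2}/2$, so $J'\subset I$ is uneven. Different stalls give different intervals $J'$. By Lemma 4.2(ii), their weight is $O(\rho)$. ∎

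### Proof of Theorem 5.5

Drops in TRACK are at most $\delta$. By Lemma 5.2(ii), every call to TRACK costs $O(\rho^2\delta)$.

In RESET, the query at the caps has volume at least $\pi$ and so costs $O(\Delta)$. For each side, let $D\ge0$ be the drop in step 1. Then $D\le v-v'$, and later drops for that side are no larger. The walk makes $\lceil D/\Delta\rceil$ queries at most and fails once. Since $c_i-y\le5\Delta/\pi$, there are $O(\log(L/\pi))$ bisections. So the side costs
$$O\big((\Delta+D)\log(L/\pi)\big).\tag{6}$$

First consider candidates $v<L^{-3}$. In one pass, their weights sum to at most $L^{-3}$, and so do their values of $D$ on each side. Since $\pi\ge\Delta>M^{-2}$, the logarithm in (6) is $O(L)$. Their calls to RESET cost $O(K\rho L^{-2})=O(1)$ in total.

For the other candidates, $\pi\ge v/2$, so the logarithm is $O(\log L)$. Call a failure in step 1 a *fall* if $D\ge\Delta$. Calls without a fall cost $O(\rho^2\delta)$. It now suffices to show that the drops of all falls on one side sum to $O(\log L)$.

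Say that a fall *covers* the points of $(v-D/2,v)$. This interval lies in $(v'+\delta,v)$, so its points belong to cells that are dead by the end of the pass. A point is covered at most once per pass. Fix a point $u$ in the interior of a dead cell $C$, at distance $d$ from the top of $C$. Any fall covering $u$ has $\delta\le|C|$ and $D\ge d$.

Suppose $u$ is covered at level $v$ in one pass, and at level $\tilde v$ in a later pass with parameters $\tilde\Delta,\tilde\eta$. Since $(u,v]$ is dead, $\tilde v\ge v$. The first fall records a lower endpoint of at least
$$a_i(v)-\eta\Delta/D\ge a_i(u)-\eta\Delta/d.$$
The failing price in the second fall exceeds this endpoint by at least $\tilde\eta$. It is also below $a_i(u)$, because its volume is below $u$. Hence $\tilde\eta\le\eta\Delta/d$, or equivalently
$$\tilde\Delta/d\le(\Delta/d)^2.$$

The ratio $\Delta/d$ always exceeds $2^{-2L}$. So $u$ is covered $O(\log L)$ times with $\Delta/d\le1/2$. The other passes that cover $u$ have $d/(2\rho)<\delta\le|C|$, and there are $O(1+\log(|C|/d))$ of those. Integrating over $u\in C$ gives $O(|C|\log L)$. Summing over the dead cells gives $\sum D/2=O(\log L)$, as required. ∎
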